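# Minimax Estimation of Nearly Singular Sparse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

We determine how accurately a sparse covariance matrix can be estimated when it may be nearly singular. Consider $n$ Gaussian observations in dimension $p$, with variances at most 1, at most $s$ nonzero covariances per row in unknown positions, and eigenvalues at least $\gamma$. For all $10\le s\le p$ and $\gamma\le1/4$, the minimax error in relative operator norm is

$$\min\left\{1,\ \frac{s}{\gamma\sqrt n},\ \frac{(s^2p/\gamma)^{1/4}}{\sqrt n},\ \sqrt{\frac pn}\right\},$$

up to a factor of order $\sqrt{\log(np)}$. The second term is the rate of thresholding and the last is that of the sample covariance. The third is new, and is attained by a combinatorial estimator. Suppose that $s\ge10$ is fixed and $p\asymp n$. With no eigenvalue assumption, the minimax rate for the matrix square root is then $n^{-1/3}$, up to the same factor, while no nonrandom entrywise rule improves on $n^{-1/4}$. In the same setting, a polynomial-time estimator is consistent in relative error for $\gamma$ down to $1/n$, up to logarithms, whereas such rules need $\gamma\gg n^{-1/2}$.

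KEY WORDS: Covariance; High-dimensional data; Ill-conditioning; Minimax rate; Sparsity; Thresholding.

## 1. INTRODUCTION

Many uses of a covariance matrix depend on its directions of smallest variance. Discriminant analysis, whitening, portfolio selection, and graphical modeling all invert the matrix, and inversion gives these directions the most weight. For such purposes an estimate $A$ of $\Sigma$ should have small relative error,

$$L(A,\Sigma)=\|\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}\|=\sup_{x\ne0}\left|\frac{x^TAx}{x^T\Sigma x}-1\right|,\tag{1}$$

where $\|\cdot\|$ is the operator norm. If $L<1$, then $A$ is positive definite and its inverse has relative error at most $L/(1-L)$. For Gaussian data with $p\le n$, the sample covariance has $L=O_P(\sqrt{p/n})$ however ill-conditioned $\Sigma$ may be. When $p$ is comparable to $n$ or larger, some structure is needed.

Sparsity is the usual choice when the variables are unordered. Bickel and Levina (2008) and El Karoui (2008) analyzed hard thresholding. Rothman, Levina, and Zhu (2009) introduced a broad class of entrywise rules, called generalized thresholding. Every rule in this class has operator norm error $O_P(s\sqrt{\log p/n})$ when the variances are bounded and each row has at most $s$ nonzero entries. Cai and Liu (2011) let the threshold adapt to each entry. Cai and Zhou (2012) proved that the rate is minimax under growth conditions on $n$, $p$, and $s$.

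The class studied by Rothman et al. places no lower bound on the eigenvalues, and nearly singular members arise easily. Their moving average example has smallest eigenvalue of order $p^{-2}$ when the lag-one correlation is raised to $1/2$. Results on inverses and likelihood methods, however, generally keep the eigenvalues away from zero (Bickel and Levina 2008; Lam and Fan 2009; Kim and Gaynanova 2025). Positive definiteness can be enforced (Rothman 2012; Xue, Ma, and Zou 2012), but this alone does not make the small eigenvalues accurate. Zwiernik, Uhler, and Richards (2017) study the likelihood without conditioning assumptions, for a known linear structure and $n>p$. We know of no earlier minimax result for sparse covariances that tracks the smallest eigenvalue.

In this article, we ask whether entrywise rules remain optimal once near singularity is taken into account. Define

$$\mathcal U(s)=\Big\{\Sigma\succeq0:\ \sigma_{ii}\le1,\ \sum_j1(\sigma_{ij}\ne0)\le s\ \text{ for all }i\Big\},$$

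which is the exactly sparse class of Rothman et al., and let $\mathcal U(s,\gamma)=\{\Sigma\in\mathcal U(s):\Sigma\succeq\gamma I\}$. For Gaussian data, $10\le s\le p$, and $\gamma\le1/4$, we show that the minimax relative error on $\mathcal U(s,\gamma)$ is $\min(1,\rho)$ up to a factor of order $\sqrt{\log(np)}$, where

$$\rho=\frac1{\sqrt n}\min\left\{\frac s\gamma,\ \Big(\frac{s^2p}{\gamma}\Big)^{1/4},\ \sqrt p\right\}.\tag{2}$$

Thresholding attains $\rho$, up to this factor, when $p\ge s^2/\gamma^3$. The sample covariance attains it when $p\le s^2/\gamma$ and $p\le n$. Between the two boundaries there is a third regime. For fixed $s$, we prove that no nonrandom entrywise rule improves on the better of the two classical rates, so these rules can lose a power of $n$.

The article is organized as follows. Section 2 defines the estimator. Section 3 gives the upper and lower bounds, the rate for the square root, and the limits of entrywise rules. Section 4 describes an estimator that runs in polynomial time for fixed $s$, and Section 5 works out the case $p\asymp n$. Proofs are in the Appendix.

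## 2. THE ESTIMATOR

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, with $n\ge2$, and put $\ell=\log(np)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a batch of $m$ observations, let $S=m^{-1}\sum X_iX_i^T$ and

$$\delta(k)=M\left(\sqrt{k\ell/m}+k\ell/m\right),$$

where $M$ is a sufficiently large absolute constant.

A generalized thresholding estimator is sparse, and each of its entries is close to the corresponding entry of $S$. We keep sparsity and strengthen closeness.

**Definition.** Let $B$ be positive definite. A symmetric matrix $\Theta$ is *$B$-compatible* with $S$ if, for every $k\ge1$ and every $x$ in the span of at most $k$ columns of the $p\times2p$ matrix $[I,\ B^{-1}]$,

$$|x^T(S-\Theta)x|\le\delta(k)\,x^TBx.\tag{3}$$

The columns of $I$ give entrywise closeness. The columns of $B^{-1}$ test directions of small variance: when $B=\Sigma$, the coordinates of $B^{-1}X$ are proportional to the residuals from regressing each variable on the others. Condition (3) is in the spirit of the Dantzig selector (Candès and Tao 2007). Multiplication by the inverse covariance also underlies the detection method of Hall and Jin (2010).

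A good weight $B$ is not available at the outset, so we learn $\Sigma+tI$ for decreasing values of $t$. Recursive preconditioning of this kind is used in numerical linear algebra (Li, Miller, and Peng 2013) and in private estimation (Kamath et al. 2019). Assume $s^2\le p$ and set

$$\phi(t)=\min\{s/t,\ (s^2p/t)^{1/4}\},\qquad t_j=2^{-j},\qquad m_j=\lceil M'\ell\,\phi(t_j)^2\rceil,$$

where the absolute constant $M'$ is sufficiently large relative to $M$. Let $J$ be the largest integer with $m_0+\dots+m_J\le n/2$. Form disjoint batches of these sizes, with sample covariances $S_0,\dots,S_J$, and let $S_*$ be computed from the remaining observations.

1. Choose $\Theta_0\in\mathcal U(s)$ with every entry within $\delta(2)$ of the corresponding entry of $S_0$.
2. For $j=1,\dots,J$, put $B_j=\Theta_{j-1}+t_jI$ and choose $\Theta_j\in\mathcal U(s)$ that is $B_j$-compatible with $S_j$.
3. Choose $\hat\Sigma\in\mathcal U(s)$ that is $B_j$-compatible with $S_*$ for all $j=1,\dots,J$.

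In each step, $\delta$ refers to the batch being used. Any measurable choice is allowed, and we take the zero matrix if no choice exists. The procedure uses $s$ but not $\gamma$. It searches over sparsity patterns, and we do not claim that it can be computed efficiently.

## 3. MINIMAX RATES AND THE LIMITS OF THRESHOLDING

The first result holds without any assumption on the eigenvalues.

**Theorem 1 (Upper bound).** Let $\varepsilon=\sqrt{\ell/n}$. There are constants $c,C$ such that the following holds whenever $s^2\le p$, $s\varepsilon\le c$, and $\Sigma\in\mathcal U(s)$. With probability at least $1-(np)^{-1}$, we have $\|\hat\Sigma-\Sigma\|\le Cs\varepsilon$ and

$$L(\hat\Sigma+tI,\ \Sigma+tI)\le C\varepsilon\phi(t)\quad\text{for all }t>0\text{ with }\varepsilon\phi(t)\le c.\tag{4}$$

In particular, if $\Sigma\succeq\gamma I$ and $\varepsilon\phi(\gamma)\le c$, then $L(\hat\Sigma,\Sigma)\le2C\varepsilon\phi(\gamma)$ on this event.

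The new rate has a short explanation. The leading eigenvector of the whitened error is a combination of the whitened columns of the error matrix, and the unwhitened columns are sparse. Either the error is already small, or about $\sqrt{p/\gamma}$ columns suffice to approximate this eigenvector. In the second case (3) controls it with $k\asymp s\sqrt{p/\gamma}$. The approximation uses Maurey's sampling argument (Pisier 1981).

**Theorem 2 (Lower bound).** Let $10\le s\le p$ and $0<\gamma\le1/4$. For every estimator $A$ there is a $\Sigma\in\mathcal U(s,\gamma)$ under which, with probability at least $1/7$,

$$L(A,\Sigma)\ge c\min\left\{1,\ \frac s\gamma\sqrt{\frac{\log(e+\gamma^3p/s^2)}n},\ \frac{(s^2p/\gamma)^{1/4}}{\sqrt n},\ \sqrt{\frac pn}\right\}.$$

The proof combines Assouad's method with a mixture over supports, as in Cai and Zhou (2012). Their construction perturbs the identity. Ours perturbs Laplacians of expander graphs, which have a direction of small variance spread evenly over many coordinates. Varying the size of the expanders gives all three regimes.

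Let $R(n,p,s,\gamma)$ be the infimum of those $r$ for which some estimator has $P(L\le r)\ge0.9$ throughout $\mathcal U(s,\gamma)$.

**Corollary 1 (Minimax rate).** For $10\le s\le p$ and $0<\gamma\le1/4$, with $\rho$ as in (2),

$$c\min(1,\rho)\le R(n,p,s,\gamma)\le C\min(1,\sqrt\ell\,\rho).$$

Up to a logarithm, the sample size needed for a small constant relative error is therefore

$$\min\{s^2/\gamma^2,\ s\sqrt{p/\gamma},\ p\}.$$

Next, we drop $\gamma$ and work on all of $\mathcal U(s)$. A natural loss for $A\succeq0$ is then $D(A,\Sigma)=\|A^{1/2}-\Sigma^{1/2}\|$. It bounds the error in the standard deviation of $x^TX$ for every unit vector $x$.

**Theorem 3 (Square root).** Suppose $s^2\le p$ and $s^2\ell\le cn$, and define

$$\psi(u)=\min\left\{\Big(\frac{s^2}u\Big)^{1/4},\ \frac{(s^4p)^{1/6}}{\sqrt u}\right\}.$$

For every $\Sigma\in\mathcal U(s)$, we have $D(\hat\Sigma,\Sigma)\le C\psi(n/\ell)$ with probability at least $1-(np)^{-1}$. If also $s\ge10$, then every positive semidefinite estimator has $D\ge c\psi(n)$ with probability at least $1/7$ under some $\Sigma\in\mathcal U(s)$.

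Call an estimator *entrywise* if its diagonal entries are $f_0(S_{ii})$ and its other entries are $f(S_{ij})$, where $S$ is computed from the full sample. The measurable functions $f_0$ and $f$ may depend on $n$, $p$, and $\gamma$, but not on the data. This covers every generalized thresholding rule at every nonrandom threshold, as well as $S$ itself.

**Theorem 4 (Entrywise estimators).** Let $n\ge C$, $p\ge5$, and $0<\gamma\le1/4$. For every entrywise estimator $A$ there is a $\Sigma\in\mathcal U(3,\gamma)$ under which, with probability at least $c$,

$$L(A,\Sigma)\ge c\min\left\{1,\ \frac1{\gamma\sqrt n},\ \sqrt{\frac pn}\right\}.\tag{5}$$

The same holds for the matrix $A_+$ obtained by setting the negative eigenvalues of $A$ to zero. If $p\ge n$, then $D(A_+,\Sigma)\ge cn^{-1/4}$ with probability at least $c$ under some $\Sigma\in\mathcal U(3)$.

Along a direction of small variance, the errors in the entries of $S$ nearly cancel. The errors at the true zeros take part in this cancellation. An entrywise rule must either keep them, and pay for the dimension, or remove them and lose the cancellation.

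## 4. A POLYNOMIAL-TIME ESTIMATOR

For fixed $s$, part of the improvement can be had in polynomial time. Suppose $\gamma\in[1/p,1/2]$ is given. Put $J=\lceil\log_2(1/\gamma)\rceil$ and $t_j=\max(2^{-j},\gamma)$, and form $J+1$ batches of size $\lfloor n/(J+1)\rfloor$. Let $\Theta_0$ be obtained by hard thresholding $S_0$ at level $\delta(2)$. At stage $j\ge1$, write $t=t_j$, $S=S_j$, and $B=\Theta_{j-1}+tI$. Return zero if $B$ is not positive definite, and otherwise proceed as follows.

1. For each $i$, let $\theta_i$ minimize the Euclidean norm of $B^{-1/2}(Se_i-\theta)$ over vectors $\theta$ with at most $s$ nonzero coordinates. Put $T=B^{-1/2}[\theta_1,\dots,\theta_p]B^{-1/2}$.
2. Draw a set $Z$ by including each index independently with probability $\pi=(tp)^{-1/(s+1)}$. Let $Z^+$ be the union of $Z$ and the supports of $\theta_i$, $i\in Z$.
3. Let $P$ be the orthogonal projection onto $\operatorname{span}\{B^{-1/2}e_i:i\in Z^+\}$ and let $Q=I-P$. Set
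$$\Theta_j=B^{1/2}\left\{PB^{-1/2}SB^{-1/2}P+QTP+PT^TQ+\tfrac12Q(T+T^T)Q\right\}B^{1/2}.$$

The first step enumerates $O(p^s)$ supports for each column. The rest is linear algebra.

**Theorem 5 (Polynomial time).** Let $\Sigma\in\mathcal U(s,\gamma)$ with $1/p\le\gamma\le1/2$, and put

$$\zeta=\ell^{3/2}\sqrt{p/n}\,(\gamma p)^{-1/(2s+2)}.$$

There are constants $c_s,C_s$, depending only on $s$, such that if $\zeta\le c_s$, then $L(\Theta_J,\Sigma)\le C_s\zeta$ with probability at least $1-(np)^{-1}$.

The set $Z$ contains the unknown supports of some columns by chance. Katz and Trevisan (2000) used this device in coding theory. The bound on the remaining columns is a uniform sampling argument of the kind found in Cohen et al. (2015).

## 5. EXAMPLE: DIMENSION PROPORTIONAL TO SAMPLE SIZE

Let $s\ge10$ be fixed and $p\asymp n$. Table 1 collects the resulting rates. The entrywise upper bounds follow from Theorem 1 of Rothman et al. (2009), together with $L(A,\Sigma)\le\|A-\Sigma\|/\gamma$ and $D(A_+,\Sigma)\le(2\|A-\Sigma\|)^{1/2}$.

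*Table 1. Worst-case rates for fixed $s\ge10$ and $p\asymp n$, up to logarithmic factors*

| Loss and class | Best entrywise | Minimax |
|---|---|---|
| $L$; $\gamma=n^{-a}$, $0<a\le1/3$ | $n^{a-1/2}$ | $n^{a-1/2}$ |
| $L$; $\gamma=n^{-a}$, $1/3<a<1/2$ | $n^{a-1/2}$ | $n^{-(1-a)/4}$ |
| $L$; $\gamma=n^{-a}$, $1/2\le a<1$ | inconsistent | $n^{-(1-a)/4}$ |
| $L$; $\gamma=n^{-a}$, $a\ge1$ | inconsistent | inconsistent |
| $D$; no eigenvalue bound | $n^{-1/4}$ | $n^{-1/3}$ |

The estimator of Section 4 is consistent as soon as $\gamma n/\log^{3s+3}n\to\infty$. It thus reaches the boundary of consistency up to logarithms, although its guaranteed rate is slower than the minimax rate. We leave open whether the minimax rate itself is attainable in polynomial time, the exact logarithmic factor in the middle regime, and the extension to approximately sparse matrices.

## APPENDIX: PROOFS

We write $|x|$ for the Euclidean norm and $|x|_B=(x^TBx)^{1/2}$. Two facts about a symmetric matrix $A$ are used repeatedly. Its operator norm is at most its largest absolute row sum. If $|x^TAx|\le\eta|x|_B^2$ on a subspace, then $|x^TAy|\le\eta|x|_B|y|_B$ on that subspace.

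**Lemma 1.** Let $\Sigma\in\mathcal U(s)$, and let $B$ be a nonrandom positive definite matrix with $\Sigma\preceq2B$. Each of the following has probability at least $1-(np)^{-3}$:

(a) $\max_{i,j}|S_{ij}-\sigma_{ij}|\le\delta(2)$;

(b) $\Sigma$ is $B$-compatible with $S$.

*Proof.* The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). On a fixed subspace of dimension at most $k$, this gives

$$|x^T(S-\Sigma)x|\le(2y+y^2)\,x^T\Sigma x,\qquad y=(\sqrt k+u)/\sqrt m.$$

Take $u^2=12k\ell$. There are at most $(2p)^k\le e^{k\ell}$ subspaces to consider for each $k$, so the total failure probability is at most $\sum_{k\ge1}2e^{-5k\ell}\le(np)^{-3}$. This proves (b) for large $M$. The subspaces spanned by $e_i$ and $e_j$ give (a). ■

**Lemma 2.** Let $0<t\le1$, $B\succeq tI$, and $b_{ii}\le2$ for all $i$. Suppose that $\Theta,\Sigma\in\mathcal U(s)$ are both $B$-compatible with $S$, and put $\Delta=\Theta-\Sigma$. Then $\|\Delta\|\le8s\delta(2)$. If $\phi(t)\sqrt{\ell/m}\le1$, then also

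$$\|B^{-1/2}\Delta B^{-1/2}\|\le CM\phi(t)\sqrt{\ell/m}.\tag{A.1}$$

*Proof.* If $x$ and $y$ lie in the span of the same $k$ columns of $[I,B^{-1}]$, then

$$|x^T\Delta y|\le2\delta(k)|x|_B|y|_B.\tag{A.2}$$

Each entry of $\Delta$ is thus at most $4\delta(2)$ in absolute value, and each row has at most $2s$ nonzero entries. This proves the first claim. It also proves (A.1) when $\phi(t)=s/t$.

Put $g_i=B^{-1/2}\Delta e_i$. The vector $x=B^{-1}\Delta e_i$ is a combination of at most $2s$ columns of $B^{-1}$, and it satisfies $x^T\Delta e_i=|g_i|^2=|x|_B^2$. By (A.2),

$$|g_i|\le r:=2\sqrt2\,\delta(2s+1).$$

Let $H=B^{-1/2}\Delta B^{-1/2}$, and let $Hv=\lambda v$ with $|v|=1$ and $|\lambda|=\|H\|$. Then

$$\lambda v=\sum_{i=1}^pw_ig_i,\qquad w=B^{-1/2}v,\qquad|w|^2\le1/t.$$

Fix an integer $h\ge1$ and suppose that $|\lambda|\ge2r\sqrt{p/(th)}$. Draw $i_1,\dots,i_h$ independently and uniformly from $\{1,\dots,p\}$, and set

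$$\tilde v=\frac p{h\lambda}\sum_{a=1}^hw_{i_a}g_{i_a}.$$

Then $E\tilde v=v$ and $E|\tilde v-v|^2\le pr^2/(th\lambda^2)\le1/4$. Fix an outcome with $|\tilde v-v|\le1/2$. The angle $\alpha$ between $\tilde v$ and $v$ has $\sin\alpha\le1/2$. Because $v$ is an eigenvector,

$$|\tilde v^TH\tilde v|\ge|\lambda|(\cos^2\alpha-\sin^2\alpha)|\tilde v|^2\ge|\lambda||\tilde v|^2/2.$$

The vector $x=B^{-1/2}\tilde v$ is a combination of at most $2sh$ columns of $B^{-1}$. Applying (A.2) to it gives $|\lambda|\le4\delta(2sh)$. In all cases, therefore,

$$\|H\|\le\max\left\{4\delta(2sh),\ 6\delta(2s+1)\sqrt{p/(th)}\right\}.$$

When $\phi(t)^2=s\sqrt{p/t}$, take $h=\lceil\sqrt{p/t}\rceil$. Then $2sh\le4\phi(t)^2$ and $2s+1\le3s\le3\phi(t)^2$. The square root terms in $\delta$ dominate up to a constant, and (A.1) follows. ■

**Proof of Theorem 1.** We have $\phi(t)=s/t$ for $t\ge1$, and $2^{1/4}\phi(t)\le\phi(t/2)\le2\phi(t)$ for all $t$. Suppose $t\le1$ and $\varepsilon\phi(t)\le c$, and choose $j\ge1$ with $t_j\le t\le2t_j$. Summing a geometric series gives

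$$m_0+\dots+m_j\le7M'\ell\phi(t_j)^2\le28M'c^2n\le n/2$$

for small $c$, so $j\le J$. The case $t=1$ shows that $J\ge1$.

We prove by induction that

$$\pm(\Theta_j-\Sigma)\preceq\tfrac14(\Sigma+t_jI).\tag{A.3}$$

On the event of Lemma 1(a), $\Sigma$ is an admissible choice in the first step. Hence $\|\Theta_0-\Sigma\|\le4s\delta(2)\le1/4$ for large $M'$. If (A.3) holds at stage $j-1$, then

$$\tfrac12(\Sigma+t_jI)\preceq B_j\preceq\tfrac32(\Sigma+t_jI).\tag{A.4}$$

Apply Lemma 1(b) conditionally on the earlier batches. On its event, $\Sigma$ is an admissible choice at stage $j$. Because $\Theta_{j-1}\in\mathcal U(s)$, the matrix $B_j$ meets the conditions of Lemma 2. That lemma gives $\pm(\Theta_j-\Sigma)\preceq B_j/6$ for large $M'$, which proves (A.3).

The matrices $B_j$ are independent of $S_*$. Applying both lemmas to the last batch gives $\|\hat\Sigma-\Sigma\|\le Cs\varepsilon$ and, for $t$ and $j$ as in the first paragraph,

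$$\pm(\hat\Sigma-\Sigma)\preceq C\varepsilon\phi(t_j)B_j\preceq3C\varepsilon\phi(t)(\Sigma+tI).$$

For $t>1$, (4) follows from the operator norm bound. Lemma 1 was used $2J+1\le n$ times, which gives the stated probability. The final claim follows from $\Sigma+\gamma I\preceq2\Sigma$. ■

The next lemma contains the construction behind Theorem 2. In it, $m$ denotes the size of a block of variables.

**Lemma 3.** Let $0<\gamma\le1/4$. Let $N$ and $m$ be positive perfect squares with $3N/2\le p$ and $m\le1/\gamma$. Let $d$ be an integer with $1\le d\le s-9$, and suppose that $z=\gamma N/(md)^2\ge1$. Then for every estimator there is a $\Sigma\in\mathcal U(s,\gamma)$ under which, with probability at least $1/7$,

$$L\ge c\min\left\{1,\ d\sqrt{\frac{m\log(1+z)}{\gamma n}}\right\}.$$

*Proof. Step 1: The base matrix.* For every perfect square $r$ there is an 8-regular multigraph on $r$ vertices whose nontrivial adjacency eigenvalues are at most $5\sqrt2$. This is the Margulis–Gabber–Galil graph (Hoory, Linial, and Wigderson 2006, Section 8). Let $\mathcal L_r$ be its Laplacian, with $\mathcal L_1=0$, and put $\Gamma_r=2\gamma I+\mathcal L_r/16$. This matrix has at most nine nonzero entries per row and diagonal entries at most 1. The constant vector has eigenvalue $2\gamma$, and all other eigenvalues exceed $1/18$. Hence

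$$(\Gamma_r^{-1})_{ii}\le(2\gamma r)^{-1}+18.\tag{A.5}$$

Put $\nu=md$, $q=\lfloor N/\nu\rfloor$, and $k=\lfloor qd/2\rfloor$. Because $\nu^2\le N/4$, we have $q\ge\max\{4,N/(2\nu)\}$ and $N/8\le km\le N/2$. Let $\Sigma_0$ be block diagonal, with one *left* block $\Gamma_N$, with $k$ *right* blocks $\Gamma_m$, and with an identity block on any remaining coordinates.

*Step 2: The prior.* Choose $\nu$ disjoint groups of $q$ left coordinates. Assign to group $\alpha$ a position $j_\alpha\in\{1,\dots,m\}$, using each position $d$ times. Give each coordinate in each group $d$ slots. Independently in each group, assign the $k$ right blocks to distinct slots uniformly at random.

Let $\xi_1,\dots,\xi_k$ be fair bits, independent of each other and of the slots. If $\xi_b=1$, then for each $\alpha$ we put a covariance $a$ between coordinate $j_\alpha$ of block $b$ and the left coordinate that owns the slot of $b$ in group $\alpha$. Here

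$$a=c_1\min\left\{\gamma/d,\ \sqrt{\gamma m\log(1+z)/n}\right\},$$

and $c_1\le1/4$ is a small constant. Call the resulting matrix $\Sigma$.

At most $d$ entries were added to each row, so $\|\Sigma-\Sigma_0\|\le\gamma/4$. It follows that $\Sigma\succeq\frac78\Sigma_0$ and $\Sigma\in\mathcal U(s,\gamma)$. Write $\Omega=\Sigma^{-1}=[\omega_{xy}]$. For left coordinates $x$ and $y$,

$$|\omega_{xy}|\le22,\qquad\sum_{y}|\omega_{xy}|\le1/\gamma.\tag{A.6}$$

The first bound follows from (A.5) and $\gamma N\ge1$. For the second, each diagonal entry of $\Sigma$ exceeds the absolute sum of the rest of its row by at least $\gamma$. The inverse of such a matrix has absolute row sums at most $1/\gamma$ (Varah 1975).

*Step 3: Each bit is hard to test.* Fix $b$, and condition on the bits and slots of all other blocks. The left endpoints $\mathbf i=(i_1,\dots,i_\nu)$ of block $b$ are then independent and lie in disjoint groups. At least $qd/2$ slots are free in each group, so $P(i_\alpha=x)\le2/q$ for every $x$.

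Let $P_0$ be the law of the sample when $\xi_b=0$, and let $\Omega$ now be the corresponding inverse covariance. Under $P_0$, block $b$ is independent of the other variables, whose inverse covariance we denote by $\Omega_{-b}$. Let $\Lambda_{\mathbf i}$ be the likelihood ratio when $\xi_b=1$ and the endpoints are $\mathbf i$. The added cross-covariance is $F_{\mathbf i}=a\sum_\alpha e_{i_\alpha}e_{j_\alpha}^T$.

For symmetric $H,H'$ of norm less than $1/2$, the likelihood ratios of $N(0,I+H)$ and $N(0,I+H')$ with respect to $N(0,I)$ have inner product $\det(I-HH')^{-1/2}$. Applying this Gaussian integral after whitening gives

$$E_0\Lambda_{\mathbf i}\Lambda_{\mathbf i'}=\det(I-K)^{-n},\qquad K=\Gamma_m^{-1/2}F_{\mathbf i}^T\Omega_{-b}F_{\mathbf i'}\Gamma_m^{-1/2}.$$

We have $\|K\|\le(ad/\gamma)^2\le1/2$. Hence $-\log\det(I-K)\le2\|K\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Expand $K$ into rank-one terms and use $(\Gamma_m^{-1})_{jj}\le19/(\gamma m)$, which follows from (A.5). This yields

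$$E_0\Lambda_{\mathbf i}\Lambda_{\mathbf i'}\le\exp\Big\{\beta\sum_\alpha g_{\mathbf i}(i'_\alpha)\Big\},\qquad g_{\mathbf i}(x)=\sum_\alpha|\omega_{xi_\alpha}|,\qquad\beta=\frac{38na^2}{\gamma m}.$$

Averaging over an independent copy $\mathbf i'$ gives

$$E_{\mathbf i'}E_0\Lambda_{\mathbf i}\Lambda_{\mathbf i'}\le e^{V(\mathbf i)},\qquad V(\mathbf i)=\frac2q\sum_{x\text{ left}}\big(e^{\beta g_{\mathbf i}(x)}-1\big).\tag{A.7}$$

Put $\eta=836c_1^2$ and take $c_1$ small enough that $\eta\le1$. Then $e^{22\beta}-1\le(1+z)^\eta-1\le\eta z$. By convexity and (A.6), the sum over left coordinates satisfies $\sum_y(e^{\beta|\omega_{xy}|}-1)\le\eta z/(22\gamma)$. Using independence and $2/q\le4\nu/N$, we get

$$Ee^{\beta g_{\mathbf i}(x)}\le\exp\left(\frac{4\nu}N\cdot\frac{\eta z}{22\gamma}\right)\le e^{\eta/(5\nu)}\le1+\frac{2\eta}{5\nu}.$$

Consequently $EV\le2\eta$. With $\tau=\sqrt{2\eta}$, Markov's inequality gives $P(V>\tau)\le\tau$.

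Let $\Lambda=E_{\mathbf i}\Lambda_{\mathbf i}$ and $\Lambda'=E_{\mathbf i}[\Lambda_{\mathbf i}1(V\le\tau)]$. Then $E_0\Lambda'\ge1-\tau$, and (A.7) gives $E_0\Lambda'^2\le e^\tau$. For small $c_1$,

$$E_0|\Lambda-1|\le\tau+(e^\tau-1+2\tau)^{1/2}\le1.$$

The two conditional laws of the sample are thus within total variation distance $1/2$. Any estimate of $\xi_b$ errs with probability at least $1/4$.

*Step 4: From bits to loss.* The expected number of wrong bits is at least $k/4$. So at least $k/8$ bits are wrong with probability at least $1/7$, under the prior and hence under some $\Sigma$ in its support.

Let $u$ and $u_b$ be the constant unit vectors on the left block and on right block $b$. Then $u^T\Sigma u_b=\mu\xi_b$, where $\mu=ad\sqrt{m/N}$. The vector $u$ and every unit vector in the span of the $u_b$ have variance $2\gamma$. For any estimator $A$, therefore,

$$\sum_b(u^TAu_b-\mu\xi_b)^2\le4\gamma^2L(A,\Sigma)^2.$$

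Estimate $\xi_b$ by rounding $u^TAu_b/\mu$ to $\{0,1\}$. Each wrong bit contributes at least $\mu^2/4$ to the sum. If $k/8$ bits are wrong, then $km\ge N/8$ gives $L\ge ad/(32\gamma)$. ■

**Proof of Theorem 2.** Let $N$ be the largest perfect square not exceeding $2p/3$, so that $N\ge\max(4,p/6)$. Put $s_0=s-9\ge s/10$.

Suppose first that $\gamma N\ge s_0^2$. Take $d=s_0$, and let $m$ be the largest perfect square not exceeding $\min(1/\gamma,\sqrt{\gamma N}/s_0)$. Then $z\ge1$, and $m$ is at least a quarter of this minimum. If the minimum is $1/\gamma$, then $z\ge\gamma^3p/(6s^2)$, and Lemma 3 gives the term involving $s/\gamma$. Otherwise $d\sqrt{m/\gamma}\ge c(s^2p/\gamma)^{1/4}$, which gives the next term.

If $\gamma N<s_0^2$, apply Lemma 3 to the subclass with eigenvalue bound $\gamma'=\max(\gamma,1/N)$. Take $m=1$ and $d=\lfloor\sqrt{\gamma'N}\rfloor$. Then $1\le d\le s_0$ and $d/\sqrt{\gamma'}\ge\sqrt N/2$, which gives the last term. ■

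**Proof of Corollary 1.** The lower bound follows from Theorem 2. The zero matrix has loss 1, so for the upper bound we may assume that $\sqrt\ell\rho\le c$. If the minimum in (2) is $\sqrt p$, use the sample covariance and the singular value bound quoted in Lemma 1. Otherwise $s^2\le p$ and $s\varepsilon\le\varepsilon\phi(\gamma)\le c$, so Theorem 1 applies. ■

**Proof of Theorem 3.** For positive semidefinite matrices,

$$\hat\Sigma^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty t^{1/2}\left\{(\Sigma+tI)^{-1}-(\hat\Sigma+tI)^{-1}\right\}dt.$$

The norm of the term in braces is at most $1/t$. It is at most $2L_t/t$ when $L_t=L(\hat\Sigma+tI,\Sigma+tI)\le1/2$. On the event of Theorem 1, it follows that

$$D(\hat\Sigma,\Sigma)\le C\int_0^\infty t^{-1/2}\min\{1,\varepsilon\phi(t)\}\,dt.$$

Bounding $\phi(t)$ by $s/t$ shows that the integral is at most $4\sqrt{s\varepsilon}$. Dropping the 1 and splitting at $t=(s^2/p)^{1/3}$ shows that it is at most $6\varepsilon(s^4p)^{1/6}$. This proves the upper bound.

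If $\Sigma\succeq\gamma I$ and $y=D(A,\Sigma)/\sqrt\gamma$, then $\big||A^{1/2}x|-|\Sigma^{1/2}x|\big|\le y|\Sigma^{1/2}x|$ for all $x$. Hence $L\le2y+y^2$, and

$$D(A,\Sigma)\ge\sqrt\gamma\,\min\{1,\ L(A,\Sigma)/3\}.\tag{A.8}$$

Take $\gamma=\frac14\max\{s/\sqrt n,(s^2/p)^{1/3}\}\le1/4$. Each term in the bound of Theorem 2 is then at least $cs/(\gamma\sqrt n)$. By (A.8), $D\ge cs/\sqrt{\gamma n}\ge c\psi(n)$. ■

**Proof of Theorem 4.** Let $\mathcal L$ be the Laplacian of the cycle on $1,\dots,5$. For $x\in[1/8,3/8]$, put $\Gamma=\gamma I+x\mathcal L$ and

$$\Sigma_x=\operatorname{diag}\{\Gamma,\ (\gamma+2x)I_{p-5}\}\in\mathcal U(3,\gamma).$$

Note that $\|\Sigma_x\|\le2$. Let $h=n^{-1/2}$, and let $\rho'$ be the minimum in (5). Suppose that $P(L\le\eta\rho')\ge1-\eta$ under every $\Sigma_x$. We derive a contradiction when $\eta$ is a sufficiently small absolute constant.

When $L\le\eta\rho'$, the entries of the leading $5\times5$ block of $A$ sum to within $5\eta h$ of $5\gamma$. Also $\|A-\Sigma_x\|\le2\eta\min(1,\sqrt p\,h)$. So at most $4\eta p$ entries in the first row of $A-\Sigma_x$ exceed $\sqrt\eta h$ in absolute value. That row of $\Sigma_x$ has $p-3\ge2p/5$ zeros, and all $S_{ij}$ with $\sigma_{ij}=0$ have the same law. For every such pair, therefore,

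$$P(|f(S_{ij})|>\sqrt\eta h)\le11\eta.$$

Let $W$ be the leading $5\times5$ block of $S$. Define

$$G(W)=\sum_{i=1}^5f_0(w_{ii})+2\sum_{\{i,j\}\text{ an edge of the cycle}}f(w_{ij}),$$

and let $\mathcal G$ be the set of symmetric matrices with $|G-5\gamma|\le15\sqrt\eta h$. The cycle has five nonedges, so $P(W\notin\mathcal G)\le56\eta$.

Let $H$ be the symmetric matrix with

$$H_{11}=1,\qquad H_{13}=H_{14}=H_{25}=-\tfrac12,\qquad H_{24}=H_{35}=\tfrac12,$$

and all other entries on or above the diagonal zero. Its rows sum to zero, so $\tilde H=\Gamma^{-1/2}H\Gamma^{-1/2}$ has norm at most $C$, uniformly in $\gamma$ and $x$. Moreover,

$$G(W+uH)-G(W)=f_0(w_{11}+u)-f_0(w_{11}).\tag{A.9}$$

Let $|x'-x|\le h$. Draw $w'$ independently from the law of $S_{11}$ under $\Sigma_{x'}$, and put $U=w'-w_{11}$ and $\tilde W=\Gamma^{-1/2}W\Gamma^{-1/2}$. By Chebyshev's inequality, there is an absolute constant $K$ such that the event $\mathcal E=\{\|\tilde W-I\|\le Kh,\ |U|\le Kh\}$ has probability at least $7/8$.

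The Wishart log density of $\tilde W$ has gradient $\{(n-6)\tilde W^{-1}-nI\}/2$. For large $n$, this is $O(\sqrt n)$ within distance $O(h)$ of $I$. A shift by $u\tilde H$ with $|u|\le Kh$ thus changes the density by at most a constant factor on $\{\|\tilde W-I\|\le Kh\}$. Given $W$, the density of $U$ is at most $C/h$. Hence

$$P(\mathcal E,\ W+UH\notin\mathcal G)\le\frac Ch\int_{-Kh}^{Kh}P(\|\tilde W-I\|\le Kh,\ W+uH\notin\mathcal G)\,du\le C\eta.$$

For small $\eta$, (A.9) now shows that $|f_0(w')-f_0(w_{11})|\le30\sqrt\eta h$ with probability greater than $3/4$.

Let $\mu(x)$ be a median of $f_0(S_{11})$ under $\Sigma_x$. Because $w'$ and $w_{11}$ are independent, $|\mu(x')-\mu(x)|\le30\sqrt\eta h$. Crossing the interval in at most $1/h$ steps gives $|\mu(3/8)-\mu(1/8)|\le30\sqrt\eta$. But the bound on $\|A-\Sigma_x\|$ gives $|\mu(x)-\gamma-2x|\le2\eta$, so the same difference is at least $1/2-4\eta$. This contradiction proves (5).

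If $L(A_+,\Sigma)<1$, then $A_+$ is positive definite and equals $A$. So (5) holds for $A_+$. The last claim follows from (A.8) with $\gamma=n^{-1/2}$. ■

**Proof of Theorem 5.** The assumption on $\zeta$ implies $n\ge\ell^3/c_s^2$. There are at most $C\ell$ batches, so each has size at least $n/(C\ell)$. We again prove (A.3) by induction. Lemma 1(a) gives $\|\Theta_0-\Sigma\|\le2s\delta(2)\le1/4$.

At stage $j$, (A.4) gives $\Sigma\preceq2B$, $B\succeq tI/2$, and $b_{ii}\le3$. Work on the event of Lemma 1(b), and condition on the data. Put $g_i=B^{-1/2}(\theta_i-\Sigma e_i)$ and $F=[g_1,\dots,g_p]$. By the definition of $\theta_i$ and by compatibility,

$$|g_i|^2\le2g_i^TB^{-1/2}(S-\Sigma)e_i\le r|g_i|,\qquad r=2\sqrt3\,\delta(2s+1).$$

Let $N_i$ consist of $i$ and the support of $\Sigma e_i$, so that $|N_i|\le s$. If $N_i\subset Z$, then $Qg_i=0$. The indicator $\chi_i$ of this event has mean at least $\pi^s$. Greedy coloring splits the indices into at most $\min(s^2,p)$ classes, within each of which the sets $N_i$ are disjoint and the $\chi_i$ are independent.

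We use the matrix Chernoff inequality (Tropp 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R_0$, whose mean is at least $aI$. The sum is at least $aI/2$ except with probability at most $pe^{-a/(8R_0)}$.

Fix a class, and put $\mu=48r^2\ell/\pi^s$ and $G=\sum g_ig_i^T+\mu I$, with the sum taken over the class. Apply the inequality to the matrices $\chi_iG^{-1/2}g_ig_i^TG^{-1/2}$, together with small deterministic pieces that sum to $\pi^s\mu G^{-1}$. Here $R_0=r^2/\mu$ and $a=\pi^s$. Except with probability $pe^{-6\ell}$,

$$\sum\chi_ig_ig_i^T+\pi^s\mu I\succeq\tfrac12\pi^sG.$$

For a unit vector $v$ in the range of $Q$, this gives $\sum(g_i^Tv)^2\le\mu$. Summing over classes, we get $\|QF\|^2\le s^2\mu$.

Put $k_0=\pi p=1/(t\pi^s)$. Then $k_0\ge1$ and $\ell^3k_0/n\le\zeta^2$. With $\tilde\Sigma=B^{-1/2}\Sigma B^{-1/2}$, we have $T-\tilde\Sigma=FB^{-1/2}$, so

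$$\|Q(T-\tilde\Sigma)\|^2\le2s^2\mu/t\le C_s\zeta^2.$$

The scalar Chernoff bound gives $|Z^+|\le C(s+1)\ell k_0$ except with probability $(np)^{-3}$. Compatibility holds for all sets of columns at once, so

$$\|PB^{-1/2}(S-\Sigma)B^{-1/2}P\|\le\delta(|Z^+|)\le C_s\zeta.$$

Adding the four blocks in the definition of $\Theta_j$ gives $\pm(\Theta_j-\Sigma)\preceq C_s\zeta B$. For small $c_s$, this proves (A.3). At the last stage $t=\gamma$ and $B\preceq3\Sigma$, which gives the bound on $L$. Each of the at most $n$ stages fails with probability at most $3(np)^{-3}$. ■
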